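\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\KK{\mathcal{K}}
\def\eps{\varepsilon}

\begin{document}

\title[Wealth in Risk-Sensitive Stopping Problems]{A Dichotomy for the Influence of Wealth in Risk-Sensitive Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how often the optimal decision in a partially observable risk-sensitive stopping problem can change as wealth increases. For a concave $C^2$ utility function $U$ on $\RR$ with $U'>0$, the worst case is $0$, $1$, $2$ or $\infty$. It is finite exactly when $U''$ satisfies a Jensen inequality relative to $(U,U')$. In that case the infinite-horizon reservation levels of the Bayesian house selling problem, for a fixed belief, are quasi-convex in time. For every other $U$ they can follow any finite order pattern, and stopping sets can be arbitrary closed sets within a fixed wealth interval. If $U$ is also $C^3$ and computable in polynomial time, then evaluating a finite, completely observable problem to a given number of digits is PSPACE-complete when the inequality fails, and lies in $\mathrm{NP}^{\mathrm{PP}}$ when it holds.
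\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} optimal stopping, absolute risk aversion, reservation level, switching number, computational complexity

\noindent\textsc{AMS subject classifications:} Primary 62L15, Secondary 90C40, 91B16, 68Q17}

\section{Introduction}
We study how an optimal stopping rule depends on the reward which has already been collected. The setting is that of B\"auerle and Rieder \cite{br}, where the expected utility of the total reward is maximized under partial observation. Their state has three components: the observation $x$, the filter $\mu$ and the accumulated reward $s$, which we call {\em wealth}. Throughout, $U:\RR\to\RR$ is twice continuously differentiable with $U'>0$ and $U''\le 0$, and
$$ l(s):=-\frac{U''(s)}{U'(s)}$$
is its absolute risk aversion. If $l$ is constant, wealth does not affect the decision. If $l$ is decreasing (DARA), then by Theorems 4.10 and 5.5 in \cite{br} the reservation levels of the Bayesian house selling problem decrease in time for every fixed $\mu$. We ask how much of this structure is left for other utility functions.

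The answer depends on one condition. We say that $U$ has the {\em Jensen property} if for every $s\in\RR$ and every random variable $Y$ with finitely many values
\begin{equation}\label{eq:J}
\EE U(Y)=U(s),\quad \EE U'(Y)=U'(s)\quad\Longrightarrow\quad \EE U''(Y)\ge U''(s).
\end{equation}
This is strictly weaker than monotonicity of $l$. Under \eqref{eq:J} the wealth levels at which one stops always form an interval. For {\em every} $U$ which violates \eqref{eq:J} we construct problems whose stopping sets and reservation levels are locally arbitrary. The table shows the largest possible number of changes between stopping and continuing as wealth increases. Its last column concerns the high-precision evaluation of finite, completely observable problems, for $U\in C^3$ computable in polynomial time.

\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Utility function & Switches & Complexity\\ \hline
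$l$ constant & $0$ & in P\\
$l$ monotone, not constant & $1$ & \#P-hard, in $\mathrm{NP}^{\mathrm{PP}}$\\
Jensen property, $l$ not monotone & $2$ & \#P-hard, in $\mathrm{NP}^{\mathrm{PP}}$\\
no Jensen property & $\infty$ & PSPACE-complete\\ \hline
\end{tabular}
\end{center}

The entries $0$ and $1$ are classical for a single gamble, see \cite{pratt} and \cite{dl}. For stopping problems they follow from \cite{br}, as does the entry P. The house selling problem with general utility and known offer distribution is treated in \cite{m00}, where one also finds examples of increasing reservation levels. Bell \cite{bell} identifies the utility functions for which the preference between two arbitrary gambles changes at most once. Stopping compares gambles with a sure amount, and this leads to much larger classes. We are not aware of an earlier characterization of the last two rows.

On the computational side, partially observable control is PSPACE-hard \cite{pt}. The closest result to ours is in \cite{hk}: the probability that accumulated cost meets a budget gives a PP-complete problem (under Turing reductions) for acyclic Markov chains and a PSPACE-complete problem for acyclic Markov Decision Processes. Our lower bound needs no hidden state and no action other than stopping, and it holds for each fixed smooth concave utility function in the last row. It concerns high precision, so it is consistent with the approximation schemes for fixed accuracy in \cite{cg} and \cite{aaiks}.

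Section \ref{sec:gambles} characterizes the Jensen property in terms of single gambles. Section \ref{sec:stop} classifies the stopping sets. In Section \ref{sec:house} we turn to the Bayesian house selling problem, and Section \ref{sec:comp} contains the complexity results.

\section{Gambles and the Jensen Property}\label{sec:gambles}
Let $\KK$ be the convex cone of all finite sums
\begin{equation}\label{eq:cone}
\varphi(s)=\sum_i p_i\big(U(s+z_i)-U(s)\big),\qquad p_i>0,\ z_i\in\RR.
\end{equation}
Up to a positive factor, $\varphi(s)$ is the gain in expected utility from taking a gamble at wealth $s$. We say that $\varphi$ has a {\em peak} at $s$ if
$$\varphi(s)=\varphi'(s)=0>\varphi''(s),$$
and we call $s$ a {\em peak point} if some $\varphi\in\KK$ has a peak there. The Jensen property says precisely that there are no peak points. Define
$$H_s(y):=U'(y)-U'(s)+l(s)\big(U(y)-U(s)\big)=\int_s^y\big(l(s)-l(t)\big)U'(t)\,dt.$$
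Then
\begin{equation}\label{eq:H}
\varphi'(s)+l(s)\varphi(s)=\sum_ip_iH_s(s+z_i).
\end{equation}
We will also use small gambles. For $a\in\RR$ and $\delta\to0$,
\begin{equation}\label{eq:small}
U(s+\delta)+U(s-\delta)+U(s+a\delta^2)-3U(s)=\delta^2U'(s)\big(a-l(s)\big)+o(\delta^2).
\end{equation}
Hence, given finitely many points at which $l\ne a$, some $\varphi\in\KK$ has the sign of $a-l$ at all of them. The separation argument in the next proof is the one behind the diffidence theorem, see \cite{gollier}.

\begin{lemma}\label{lem:peak}
\begin{itemize}
\item[a)] If $s$ is a peak point, then $\{(\psi(s),\psi'(s)):\psi\in\KK\}=\RR^2$.
\item[b)] If $l$ is monotone, then $U$ has the Jensen property.
\item[c)] The set of peak points is open. If it is not empty, it contains a point $s_0$ such that $l$ is not constant on $[s_0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The set is a convex cone. If it is not $\RR^2$, there is $(a,b)\neq(0,0)$ with
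$$f(y):=a\big(U(y)-U(s)\big)+b\big(U'(y)-U'(s)\big)\ge0\quad\mbox{for all }y.$$
Here $b\ne0$, since $U$ is strictly increasing. Let $\varphi$ as in \eqref{eq:cone} have a peak at $s$. Then $\sum_ip_if(s+z_i)=0$. So $s$ and all $s+z_i$ minimize $f$, and $f'$ vanishes at these points. This gives $a\varphi'(s)+b\varphi''(s)=0$, contradicting $\varphi''(s)<0$.

b) If $l$ is monotone, $H_s$ does not change sign. By \eqref{eq:H} the set in a) then lies in a half-plane.

c) Let $\varphi$ have a peak at $s$. By a) we can choose $\psi_1,\dots,\psi_4\in\KK$ such that
\begin{equation}\label{eq:four}
\big(\psi_i(s),\psi_i'(s)\big),\ i=1,\dots,4,\quad\mbox{are the vectors } (\pm1,0),\ (0,\pm1).
\end{equation}
For $s'$ near $s$, the small vector $(\varphi(s'),\varphi'(s'))$ can be cancelled by adding small nonnegative multiples of the $\psi_i$. The second derivative at $s'$ stays negative. Thus the set of peak points is open.

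Suppose that this set is not empty and that $l$ is constant on $[s,\infty)$ for every peak point $s$. By b) the infimum $t$ of the peak points is finite, and $l$ equals a constant $b$ on $[t,\infty)$. Put $H:=H_t$. Both $H$ and $H'$ vanish on $[t,\infty)$. For $s\ge t$ and $y_i=s+z_i$ we have
$$\varphi'(s)+b\varphi(s)=\sum_ip_iH(y_i),\qquad \varphi''(s)+b\varphi'(s)=\sum_ip_iH'(y_i).$$
A peak at $s$ therefore yields points and weights with
\begin{equation}\label{eq:left}
y_i<t,\qquad \sum_ip_iH(y_i)=0>\sum_ip_iH'(y_i).
\end{equation}
Conversely, \eqref{eq:left} yields a peak at $t$: take $z_i=y_i-t$ and add the outcome $z=1$ with the positive weight that makes $\varphi(t)=0$. But an open set does not contain its infimum.
\end{proof}

The empty set counts as an interval. In Step 1 below we use a ratio of derivatives, an idea known from the aggregation of single crossing functions \cite{qs}.

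\begin{theorem}\label{th:gambles}
The following statements are equivalent.
\begin{itemize}
\item[a)] $U$ has the Jensen property.
\item[b)] The set $\{s:\varphi(s)\le0\}$ is an interval for every $\varphi\in\KK$.
\item[c)] The set $\{s:\EE U(s+Z)\le U(s)\}$ is an interval for every random variable $Z$ with $\EE Z^+<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly c) implies b). Suppose c) fails at points $s_1<s_2<s_3$. Mixing the law of $Z$ with a small mass at $-1$ makes the inequalities at $s_1,s_3$ strict and preserves the strict reverse inequality at $s_2$. Now truncate from below, then from above, and round. By monotone convergence and continuity, the three strict inequalities can be preserved. Hence b) fails.

If $\varphi$ has a peak at $s$, then $\varphi<0$ in a punctured neighborhood of $s$. Adding a small positive multiple of $U(\cdot+1)-U$ gives a counterexample to b). Thus b) implies a).

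Now assume a). Consider the closed sets
$$A:=\{s:H_s\ge0\mbox{ on }\RR\},\qquad B:=\{s:H_s\le0\mbox{ on }\RR\},$$
and put $D(s):=U(s)-U(s-1)$. Note that $D>0$ and $-D\in\KK$.

{\em Step 1. If $\varphi\in\KK$ and $s_1<s_2<s_3$ satisfy $\varphi(s_1)\le0$, $\varphi(s_2)>0$, $\varphi(s_3)\le0$, then there are $\alpha\in A$, $\beta\in B$ with $s_1<\alpha\le\beta<s_3$.}

Let $\alpha$ and $\beta$ be the smallest and the largest maximizer of $r:=\varphi/D$ on $[s_1,s_3]$. They are interior points and the maximum is positive. Suppose that $(\psi/D)'(\alpha)\ge0$ for all $\psi\in\KK$. Then
$$y\mapsto U'(y)-U'(\alpha)-\frac{D'(\alpha)}{D(\alpha)}\big(U(y)-U(\alpha)\big)$$
is nonnegative. Its derivative at $y=\alpha$ must vanish, so this function is $H_\alpha$ and $\alpha\in A$.

Hence, if $\alpha\notin A$, there is $\psi\in\KK$ such that $w:=\psi/D$ satisfies $w'<0$ near $\alpha$. There $k:=-r'/w'$ is continuously differentiable, and $k(\alpha)=0$. Since $\alpha$ is the smallest maximizer, $k$ takes positive values arbitrarily close to the left of $\alpha$. Apply the mean value theorem between such a point and the next zero of $k$. We obtain points $s$ arbitrarily close to $\alpha$ with $k(s)>0>k'(s)$. For such $s$ the function $f:=r+k(s)w$ satisfies
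$$f'(s)=0,\qquad f''(s)=-w'(s)k'(s)<0,$$
and $f(s)>0$ if $s$ is close enough to $\alpha$. Then
$$\varphi+k(s)\psi-f(s)D=D\cdot\big(f-f(s)\big)$$
belongs to $\KK$ and has a peak at $s$, contradicting a). So $\alpha\in A$. If $\beta\notin B$, we find in the same way $w$ with $w'>0$ near $\beta$ and points $s>\beta$ with $k(s)>0$, $k'(s)>0$. This gives the same contradiction.

{\em Step 2.} If $A\cap B\neq\emptyset$, then $l$ is constant. By \eqref{eq:H} every $\varphi/U'$ is then constant and b) holds. So let $A\cap B=\emptyset$ and suppose that b) fails. By Step 1 there are $\alpha<\beta$ with $\alpha\in A$ and $\beta\in B$. Replace $\alpha$ by the largest point of $A\cap[\alpha,\beta]$. Then still $\alpha<\beta$, and $(\alpha,\beta)$ does not meet $A$. Let
$$\bar l:=\frac{U'(\alpha)-U'(\beta)}{U(\beta)-U(\alpha)},$$
which is the mean of $l$ over $[\alpha,\beta]$ with weight $U'$. The inequalities $H_\alpha(\beta)\ge0$ and $H_\beta(\alpha)\le0$ say that $l(\alpha)\ge\bar l$ and $l(\beta)\ge\bar l$. If $l$ were constant on $[\alpha,\beta]$, we would have $H_\alpha=H_\beta$ and $\alpha\in A\cap B$. Hence $l(s)<\bar l$ for some $s\in(\alpha,\beta)$. By \eqref{eq:small} some $\varphi\in\KK$ is positive at $s$ and negative at $\alpha$ and $\beta$. Step 1 now gives a point of $A$ in $(\alpha,\beta)$, a contradiction.
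\end{proof}

\begin{example}\label{ex:loss}
By Jensen's inequality, \eqref{eq:J} holds whenever $U''=F(U,U')$ with $F$ convex. This covers all $U\in C^3$ for which $-U''$ is positive and log-concave, because then $U''$ is a convex function of $U'$. For instance, the smoothed loss aversion utility
$$U(x)=x-\ln(1+e^{-x})$$
satisfies $U''=(U'-1)(U'-2)$. Its risk aversion is positive and tends to zero at $\pm\infty$, so it is not monotone.
\end{example}

\begin{example}\label{ex:fail}
If $l(s_2)<\min\{l(s_1),l(s_3)\}$ for some $s_1<s_2<s_3$, then the Jensen property fails by \eqref{eq:small} and Theorem \ref{th:gambles}.

It can also fail when $l$ is single-peaked. Let $l$ increase from a limit below $b$ at $-\infty$ to a maximum above $b$, then decrease strictly to $b$ at a point $t$, and equal $b$ afterwards. Then $H=H_t$ is negative at some $y_2<t$ and positive just left of $t$. Since $\ln H(y)\to-\infty$ as $y\uparrow t$, there is $y_1<t$ with $H(y_1)>0$ and $H'(y_1)/H(y_1)<H'(y_2)/H(y_2)$. The weights $p_i=1/|H(y_i)|$ satisfy \eqref{eq:left}, so $t$ is a peak point.
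\end{example}

\section{Stopping Sets of Risk-Sensitive Stopping Problems}\label{sec:stop}
We recall the model from \cite{br}. Let $(X_n,Y_n)$ be a Markov process on a Borel space, of which only $(X_n)$ is observed. Continuing in $x$ yields $c(x)$ and stopping yields $g(x)$. When $X_0=x$ and $Y_0$ has law $\mu$, the value with $n$ remaining stages is
\begin{equation}\label{eq:V}
V_n(x,\mu,s):=\sup_{0\le\tau\le n}\EE_{x\mu}\Big[U\Big(s+\sum_{k=0}^{\tau-1}c(X_k)+g(X_\tau)\Big)\Big].
\end{equation}
Here $\tau$ runs over the stopping times of $(X_n)$, and the positive part of each total reward is assumed to be integrable. Put $V_\infty:=\lim_nV_n$. If $g$ is bounded and $\sup c<0$, this is the value with infinite horizon (\cite{br}, Theorem 5.2). The {\em stopping set}
$$\mathcal S_n(x,\mu):=\big\{s\in\RR:V_n(x,\mu,s)=U(g(x)+s)\big\}$$
consists of the wealth levels at which it is optimal to stop at once. Under complete observation we omit $\mu$.

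The {\em switching number} of $U$ is the supremum of all $k$ such that, in some model and for some $n,x,\mu$, there are $s_0<\dots<s_k$ which lie alternately inside and outside $\mathcal S_n(x,\mu)$, in either order.

\begin{theorem}\label{th:sets}
\begin{itemize}
\item[a)] If $U$ has the Jensen property, then every stopping set $\mathcal S_n(x,\mu)$, $n\le\infty$, is an interval.
\item[b)] Otherwise there is a compact interval $I$ of positive length, depending only on $U$, with the following property. For every $h\in C^2(\RR)$ there are $\eps>0$, a completely observable model with bounded $g$ and $c\equiv-1$, and a state $x$ such that
$$V_n(x,s)=U(g(x)+s)+\eps h(s)^+,\qquad s\in I,\ 2\le n\le\infty.$$
In particular, every closed subset of $I$ occurs as $\mathcal S_n(x)\cap I$.
\item[c)] The switching number is $0$ if $l$ is constant, $1$ if $l$ is monotone and not constant, $2$ if $U$ has the Jensen property and $l$ is not monotone, and $\infty$ otherwise.
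\end{itemize}
\end{theorem}

\begin{proof}
a) Let $Z_\tau:=\sum_{k<\tau}c(X_k)+g(X_\tau)-g(x)$. By \eqref{eq:V}, the set $\mathcal S_n(x,\mu)+g(x)$ is the intersection of the sets $\{w:\EE U(w+Z_\tau)\le U(w)\}$ over all bounded $\tau\le n$. Each of them is an interval by Theorem \ref{th:gambles}.

b) We compensate the curvature of a peak by a mixture of options. Let $\varphi$ as in \eqref{eq:cone} have a peak at $s_0$, and let again $D(s)=U(s)-U(s-1)$. By Lemma \ref{lem:peak} a) there is $\psi\in\KK$ such that $r:=\psi/D$ satisfies $r(s_0)=1$ and $r'(s_0)>0$. For small $\eta>0$, the map $r$ is a $C^2$-diffeomorphism from $[s_0,s_0+\eta]$ onto an interval $[1,r_1]$. Define $m$ by $m(r(s))=-\varphi(s)/D(s)$. Then $m(1)=m'(1)=0<m''(1)$. We decrease $\eta$ until $m''>0$ on $[1,r_1]$ and put $I:=[s_0+\eta/2,s_0+\eta]$.

Given $h$, modify it outside $I$ so that it vanishes near $s_0$, and define $\tilde h(r(s)):=h(s)/D(s)$. For small $\eps>0$ the function $\varrho:=m''+\eps\tilde h''$ is positive on $[1,r_1]$. Taylor's formula gives
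$$m(u)+\eps\tilde h(u)=\int_1^{r_1}(u-t)^+\varrho(t)\,dt,\qquad u\in[1,r_1].$$
Inserting $u=r(s)$ and multiplying by $D(s)$ we obtain
\begin{equation}\label{eq:rep}
\varphi(s)+\int_1^{r_1}\big(\psi(s)-tD(s)\big)^+\varrho(t)\,dt=\eps h(s),\qquad s\in I.
\end{equation}
Since $\psi-tD\in\KK$, there are a constant $\Lambda>0$ and random variables $Z_t$, $t\in[1,r_1]$, with values in a common finite set and laws affine in $t$, such that
$$\psi(s)-tD(s)=\Lambda\big(\EE U(s+Z_t)-U(s)\big).$$
Let $M:=\sum_ip_i+\Lambda\int_1^{r_1}\varrho(t)dt$. We attach a prize to each state. The initial state $x$ has prize $0$. From there the process moves with probability $p_i/M$ to an absorbing state with prize $z_i$, and with density $\Lambda\varrho(t)/M$ to a state $t\in[1,r_1]$ with prize $0$. From $t$ it moves to a new absorbing state with prize $Z_t$. Let $c\equiv-1$, and let $g$ be the prize plus the number of steps needed to reach the state.

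It is optimal to stop on arrival in an absorbing state. Up to that time, stopping gives final wealth $s$ plus the current prize. On arrival in $t$ the value is therefore $U(s)+(\psi(s)-tD(s))^+/\Lambda$. By \eqref{eq:rep}, continuing in $x$ has value $U(s)+\eps h(s)/M$. This proves the formula, with $\eps/M$ in place of $\eps$. Finally, every closed subset of $\RR$ is the zero set of a nonnegative smooth function.

c) Theorem 3.4 in \cite{br} states that a more risk averse decision maker stops whenever a less risk averse one does. Apply it to the shifts $U(\cdot+s)$. For monotone $l$ it follows that the decision is monotone in $s$, and for constant $l$ that it does not depend on $s$. This extends to $\mathcal S_\infty=\bigcap_n\mathcal S_n$. Conversely, every gamble is a stopping problem with $n=1$. By \eqref{eq:small} one switch occurs if $l$ is not constant, and two occur if $l$ is not monotone. The rest follows from a) and b).
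\end{proof}

All four cases occur, see Examples \ref{ex:loss} and \ref{ex:fail}. In particular, a single problem with three switches implies that the same utility function admits every local pattern.

\section{Reservation Levels in the Bayesian House Selling Problem}\label{sec:house}
Given an unknown parameter $\theta\in\Theta$, the offers $X_1,X_2,\dots$ are independent with law $Q_\theta$. We assume that they lie in a bounded interval. Each rejection costs $c>0$. For a distribution $\mu$ of $\theta$ let
$$C_m(\mu,s):=\sup_{1\le\tau\le m}\EE_\mu U(s+X_\tau-c\tau),\qquad C_\infty:=\lim_mC_m,\qquad C_0:=-\infty.$$
Write $Q(\cdot|\mu)$ for the law of the next offer and $\Phi(x,\mu)$ for the posterior after the offer $x$. Then, for $1\le m\le\infty$,
\begin{equation}\label{eq:rec}
C_m(\mu,s)=\int\max\big\{U(s-c+x),\,C_{m-1}(\Phi(x,\mu),s-c)\big\}\,Q(dx|\mu).
\end{equation}
The reservation level at time $n$ for the horizon $N\le\infty$ is defined by
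\begin{equation}\label{eq:res}
U\big(x^*_{n,N}(\mu)-nc\big)=C_{N-n}(\mu,-nc).
\end{equation}
It is optimal to accept the first offer which reaches the reservation level of the current posterior (\cite{br}, Theorems 4.1 and 5.3). As in \cite{br}, we compare the levels at different times for the same $\mu$.

\subsection{Utility Functions with the Jensen Property}
When the remaining horizon is held fixed, the levels can first fall and then rise, but they cannot fall after a rise.

\begin{theorem}\label{th:trough}
Let $U$ have the Jensen property and let $1\le m\le\infty$. Then for all $\mu$ and $i<n<j$
$$x^*_{n,n+m}(\mu)\le\max\big\{x^*_{i,i+m}(\mu),\,x^*_{j,j+m}(\mu)\big\}.$$
In particular $n\mapsto x^*_{n,\infty}(\mu)$ is quasi-convex.
\end{theorem}

\begin{proof}
Fix $x$ and put $Z_\tau:=X_\tau-c\tau-x$. By \eqref{eq:res}, we have $x^*_{n,n+m}(\mu)\le x$ if and only if $w=x-nc$ satisfies $\EE_\mu U(w+Z_\tau)\le U(w)$ for all bounded $\tau$ with $1\le\tau\le m$. By Theorem \ref{th:gambles} these $w$ form an interval.
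\end{proof}

\begin{remark}
If decreasing levels are wanted, DARA cannot be weakened at all. Suppose $w'<w$ and $l(w')<l(w)$. By \eqref{eq:small} some gamble $Z$ is strictly favorable at $w'$ and strictly unfavorable at $w$. Let $c=w-w'$, $Q_\theta=\delta_\theta$, and let $\mu$ be the law of $w+c+Z$. Then $C_m(\mu,s)=\EE U(s+w+Z)$ for all $m\ge1$. Hence $x^*_{0,N}(\mu)<w<x^*_{1,N}(\mu)$ for $2\le N\le\infty$.
\end{remark}

\subsection{Utility Functions without the Jensen Property}
The construction of Theorem \ref{th:sets} b) does not carry over, since the law of the offers cannot change with time and a rejected offer may come again. We use rare offers instead, which partly reveal the parameter.

\begin{theorem}\label{th:house}
Suppose $U$ does not have the Jensen property. Then there is $s_0\in\RR$ such that the following holds for every $k\ge2$ and every $N\in\{k+3,k+4,\dots,\infty\}$. There are $c>0$ and a finite family $(Q_\theta)$ of laws with at most two atoms each, for which the range of
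$$\mu\mapsto\big(x^*_{0,N}(\mu),\dots,x^*_{k,N}(\mu)\big)$$
contains a neighborhood of $(s_0,\dots,s_0)$ in $\RR^{k+1}$. In particular, every ordering of the first $k+1$ reservation levels occurs for some $\mu$.
\end{theorem}

\begin{proof}
Choose $s_0$ as in Lemma \ref{lem:peak} c). Let $\varphi$ have a peak at $s_0$ and let $\psi_1,\dots,\psi_4$ satisfy \eqref{eq:four} at $s_0$. Let $\mathcal Z$ consist of $0$ and the outcomes $z_i$ of these five functions.

On $[s_0,\infty)$ the function $U'$ is not an affine function of $U$. Hence there are $s_0<y<h$ at which the three values of $(U,U')$ are not collinear. This remains true when $y$ is moved slightly. We can thus fix distinct $y_1,\dots,y_{k-1}\in(s_0,h)\setminus(s_0+\mathcal Z)$ and $\pi_j\in(0,1)$ with
\begin{align*}
&\pi_jU(h)+(1-\pi_j)U(s_0)=U(y_j),\\
\sigma_j:={}&\pi_jU'(h)+(1-\pi_j)U'(s_0)-U'(y_j)\ne0.
\end{align*}
All asymptotic statements below refer to $c\to0$ with these data fixed. Put $p:=c/(h-s_0)$ and $q:=c^{2/3}$. The parameters are the following.
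\begin{itemize}
\item Under $\theta_z$, $z\in\mathcal Z$, every offer is $c+s_0+z$.
\item Under $\theta_j^-$ an offer is $c+y_j$ with probability $p$ and $c+s_0$ otherwise.
\item Under $\theta_j^+$ an offer is $c+y_j$ with probability $q$ and $c+h$ otherwise.
\end{itemize}
We call $c+y_j$ the $j$-th {\em signal}. Each $\theta$ has exactly one offer $r_\theta$ which is not a signal.

{\em Step 1. Offers other than signals are accepted.} For every bounded $\tau\ge1$ we have $\EE_\theta[X_\tau-c\tau]\le r_\theta$. This is clear for $\theta_z$ and $\theta_j^+$. For $\theta_j^-$, the expected number of signals up to time $\tau$ is $p\,\EE_\theta\tau$ by Wald's identity, so
$$\EE_\theta X_\tau\le r_\theta+(y_j-s_0)\,p\,\EE_\theta\tau\le r_\theta+c\,\EE_\theta\tau.$$
After an offer $x$ which is not a signal, the posterior is concentrated on $\{\theta:r_\theta=x\}$. Since $U$ is increasing and concave, accepting $x$ is optimal.

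{\em Step 2. The decision after a signal.} Fix $j$, and let $\nu_\pi$ have mass $\pi$ at $\theta_j^+$ and $1-\pi$ at $\theta_j^-$. Let $\nu_{\pi'}$ be its posterior after a signal. By \eqref{eq:rec} and Step 1, for $m\ge1$ and $0\le i\le k+2$,
\begin{equation}\label{eq:one}
\begin{split}
C_m(\nu_\pi,-ic)={}&\pi(1-q)U(h-ic)+(1-\pi)(1-p)U(s_0-ic)\\
&+\big(\pi q+(1-\pi)p\big)M_{m,i},
\end{split}
\end{equation}
where
$$M_{m,i}:=\max\big\{U(y_j-ic),C_{m-1}(\nu_{\pi'},-(i+1)c)\big\}\in[U(y_j-ic),U(h)].$$
Hence, uniformly in $\pi$, $m$ and $i$,
\begin{equation}\label{eq:rough}
C_m(\nu_\pi,-ic)=\pi U(h)+(1-\pi)U(s_0)+O(q).
\end{equation}
For $m\ge2$ and $i\le k+1$ we may apply \eqref{eq:rough} inside $M_{m,i}$. Then $M_{m,i}$ differs by $O(q)$ from a bounded number which does not depend on $m$ and $i$. For $0\le n\le k$ define
$$\Gamma_n:=C_{N-n-1}\big(\nu_\pi,-(n+1)c\big)-U(y_j-nc).$$
Since $N-n-1\ge2$, equation \eqref{eq:one} gives, uniformly in $\pi$,
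$$\Gamma_n=\pi U(h-(n+1)c)+(1-\pi)U(s_0-(n+1)c)-U(y_j-nc)+b+O(q^2),$$
where $b=O(q)$ does not depend on $n$. As a function of $\pi\in(0,1)$, $\Gamma_j$ is finite and convex, hence continuous. By the intermediate value theorem we can choose $\pi=\pi(c)\to\pi_j$ with $\Gamma_j=0$. Since $q^2=o(c)$, this choice gives
\begin{equation}\label{eq:kink}
\Gamma_n=\Gamma_n-\Gamma_j=\sigma_j(j-n)c+o(c),\qquad 0\le n\le k.
\end{equation}

{\em Step 3. A family of priors.} Define $v(\mu)\in\RR^{k+1}$ by
$$v_n(\mu):=C_{N-n}(\mu,-nc)-U(s_0-nc),\qquad 0\le n\le k.$$
By \eqref{eq:res} it suffices to show that the range of $v$ contains a neighborhood of $0$. Write $\varphi_z:=U(\cdot+z)-U$. Then
\begin{equation}\label{eq:vz}
v_n(\delta_{\theta_z})=\varphi_z(s_0-nc).
\end{equation}
With $\pi$ from Step 2 put $\Lambda_j:=\pi/q+(1-\pi)/p$. Let $\mu_j$ have mass $\pi/(q\Lambda_j)$ at $\theta_j^+$ and the remaining mass at $\theta_j^-$. Under $\mu_j$ a signal has probability $1/\Lambda_j$ and leads to the posterior $\nu_\pi$. Therefore
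\begin{equation}\label{eq:vj}
\Lambda_jv_n(\mu_j)=\frac{\pi(1-q)}{q}\,\varphi_{h-s_0}(s_0-nc)+\varphi_{y_j-s_0}(s_0-nc)+\Gamma_n^+.
\end{equation}
Under any mixture of the $\delta_{\theta_z}$ and the $\mu_j$, the $j$-th signal leads to this same posterior, and all other offers than signals are accepted. So $v$ is affine on these mixtures. It remains to show that, for small $c$, the vectors $v(\delta_{\theta_z})$ and $v(\mu_j)$ do not all lie in a closed half-space whose boundary contains $0$.

{\em Step 4. Separation.} Suppose that along a sequence $c\to0$ there are unit vectors $\lambda^c$ which have a nonnegative inner product with all these vectors. We may assume $\lambda^c\to\lambda$. Put $m_i:=\sum_n\lambda_n^cn^i$. For a fixed $f\in C^2$,
$$Lf:=\sum_{n=0}^k\lambda_n^cf(s_0-nc)=m_0f(s_0)-cm_1f'(s_0)+\tfrac12c^2m_2f''(s_0)+o(c^2).$$
By \eqref{eq:vz} we have $L\psi_i\ge0$ and $L\varphi\ge0$. The first four inequalities give $m_0=O(c^2)$ and $m_1=O(c)$. In particular $Lf=O(c^2)$ for every fixed $f\in C^2$. The last inequality gives $m_2\le o(1)$. In the limit,
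\begin{equation}\label{eq:mom}
\sum_n\lambda_n=\sum_n\lambda_nn=0,\qquad\sum_n\lambda_nn^2\le0.
\end{equation}
From \eqref{eq:vj} and \eqref{eq:kink} we obtain
$$0\le O(c^2/q)+c\sum_n\lambda^c_n\big(\sigma_j(j-n)\big)^++o(c).$$
Here $c^2/q=o(c)$. The sequences $(j-n)^+$ and $(n-j)^+$ differ by an affine sequence. So, whatever the sign of $\sigma_j$,
$$\sum_n\lambda_n(n-j)^+\ge0,\qquad j=1,\dots,k-1.$$
Since $n^2=n+2\sum_{j=1}^{k-1}(n-j)^+$ for $0\le n\le k$, it follows from \eqref{eq:mom} that all these sums vanish. But the sequences $1$, $n$ and $(n-j)^+$, $j=1,\dots,k-1$, form a basis of $\RR^{k+1}$. Hence $\lambda=0$, a contradiction.
\end{proof}

\section{Complexity of Risk-Sensitive Stopping Problems}\label{sec:comp}
In this section $U\in C^3$, and all models are completely observable with finitely many states. We show that wealth alone can store a history and that stopping decisions can compute with it.

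A {\em circuit} has nodes $v=1,\dots,n$ and an integer bound $B\ge1$. Node $v$ computes a function $F_v=f_v^+$ on $\RR$. For a {\em source} node, $f_v$ is a given function $e$. For an {\em inner} node,
$$f_v(u)=\sum_iF_{v_i}(u+b_i)-a_v.$$
The sum has one or two terms, $v_i<v$, the $b_i$ are integers with $|b_i|\le B$, and $a_v\in\{0,\frac12,1\}$. Given $\varphi\in\KK$ and $s_0$, we consider two cases:
\begin{itemize}
\item[(i)] $\varphi$ has a peak at $s_0$, and $e(u)=1-u^2$.
\item[(ii)] $\varphi(s_0)=0\ne\varphi'(s_0)$, and $e(u)=\sigma u$, where $\sigma$ is the sign of $\varphi'(s_0)$.
\end{itemize}

\begin{lemma}\label{lem:sim}
In both cases there is, for every circuit, a model with $O(n)$ states, a state $x$ with $g(x)=s_0$, and numbers $\eps,\eta\ge2^{-O(n+\log B)}$ with the following property. For $|u|\le B$, in state $x$ with wealth $s=\eps u$ and horizon $n$, the value of continuing minus the value of stopping differs from $\eta f_n(u)$ by at most $\eta/8$. The rewards are bounded by a constant, and all constants depend only on $U,\varphi,s_0$.
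\end{lemma}

\begin{proof}
Scale $\varphi$ so that $\sum_ip_i\le1$ in \eqref{eq:cone}. Let $\kappa:=-\varphi''(s_0)/2$ in case (i) and $\kappa:=|\varphi'(s_0)|$ in case (ii). Put $R:=nB$ and let $0<\eps\le1/R$. For an inner node put $P_i:=8^{v_i-v}$. Define $d_v=O(R^2)$ by
$$\tfrac12U'(s_0)\,d_v=\begin{cases}\kappa8^{-v},&v\mbox{ a source, case (i)},\\0,&v\mbox{ a source, case (ii)},\\-\kappa8^{-v}a_v-U''(s_0)\sum_iP_ib_i^2,&v\mbox{ an inner node}.\end{cases}$$
States are pairs $(v,z)$, where $v$ is a node or the symbol $\dagger$, and $c(v,z)=g(v,z)=z$. We start in $x=(n,s_0)$. Every state $(\dagger,z)$ leads to $(\dagger,0)$. From a node $v$ the process moves
\begin{itemize}
\item with probability $\frac12$ to $(\dagger,\eps^2d_v)$;
\item if $v$ is a source, to $(\dagger,z_i)$ with probability $8^{-v}p_i$ in case (i) and $\eps8^{-v}p_i$ in case (ii);
\item if $v$ is inner, to each of $(v_i,\eps b_i)$ and $(\dagger,-\eps b_i)$ with probability $P_i\le\frac18$;
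\item with the remaining probability to $(\dagger,0)$.
\end{itemize}
Let $w$ be the amount which stopping would yield. It increases by $z'$ on a move to $(v',z')$, and it stays constant once $\dagger$ is reached. From node $v$ this takes at most $v$ steps. When at least $v$ stages remain, the advantage of continuing at node $v$ is thus
$$A_v(w)=\EE\big[U(w+z')-U(w)\big]+\sum_iP_iA_{v_i}(w+\eps b_i)^+,$$
with an empty sum for a source. For $w=s_0+\eps u$ and $|u|\le R$, Taylor's formula gives
\begin{align*}
U(w+\eps b_i)+U(w-\eps b_i)-2U(w)&=\eps^2b_i^2U''(s_0)+O(\eps^3R^3),\\
U(w+\eps^2d_v)-U(w)&=\eps^2d_vU'(s_0)+O(\eps^3R^3).
\end{align*}
Moreover $\varphi(w)=-\kappa\eps^2u^2+O(\eps^3R^3)$ in case (i), and $\eps\varphi(w)=\kappa\eps^2\sigma u+O(\eps^3R^3)$ in case (ii). Since $\sum_iP_i\le1$ and $t\mapsto t^+$ is $1$-Lipschitz, induction on $v$ yields
\begin{equation}\label{eq:err}
\big|A_v(s_0+\eps u)-\kappa\eps^28^{-v}f_v(u)\big|\le Kv\eps^3R^3,\qquad|u|\le(n-v+1)B,
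\end{equation}
with a constant $K$. Put $\eta:=\kappa\eps^28^{-n}$ and take $\eps=2^{-t}\le 1/R$ with an integer $t=O(n+\log B)$ such that $Kn\eps R^3\le\kappa8^{-n-1}$.
\end{proof}

\begin{example}
Suppose the Jensen property fails. In case (i) a source computes $G_0(u)=1_{[u=0]}$ on the integers. Let $G_{i+1}(u):=G_i(u)+G_i(u-2^{i+1})$. On the integers, $G_m$ is the indicator of $\{0,2,\dots,2^{m+1}-2\}$. Take $f_n=G_m-\frac12$ and $B=2^{m+1}$. By Lemma \ref{lem:sim}, a model with $O(m)$ states and horizon $m+2$ can have a stopping set with more than $2^m$ components.
\end{example}

We call $U$ {\em computable in polynomial time} if, for rational $y$, the value $U(y)$ can be approximated within $2^{-m}$ in time polynomial in $m$, $|y|$ and the binary length of $y$. For such a fixed $U$ we define the promise problem $\mathrm{STOP}(U)$. The input consists of a finite Markov chain, rewards $c$ and $g$, a state $x$ and a threshold $\vartheta$, with rational data written in binary. The horizon $N$, a number of digits $m$ and a bound on $|c|$ and $|g|$ are given in unary. One has to distinguish
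$$V_N(x,0)\ge\vartheta+2^{-m}\qquad\mbox{from}\qquad V_N(x,0)\le\vartheta-2^{-m}.$$

We use two known results on natural numbers $k_0,\dots,k_r$ written in binary. Counting the $y\in\{0,1\}^r$ with $\sum_{i=1}^r y_ik_i=k_0$ is \#P-complete (see \cite{fh}). Deciding whether
\begin{equation}\label{eq:qss}
\exists y_1\,\forall y_2\cdots\exists y_{r-1}\,\forall y_r:\quad\sum_{i=1}^ry_ik_i=k_0,
\end{equation}
with $r$ even and $y_i\in\{0,1\}$, is PSPACE-complete (\cite{travers}, Lemma 4). The second problem is also the starting point in \cite{hk}.

\begin{theorem}\label{th:comp}
Let $U\in C^3$ be computable in polynomial time.
\begin{itemize}
\item[a)] If $l$ is constant, then $\mathrm{STOP}(U)$ is in $\mathrm P$.
\item[b)] If $l$ is not constant, then $\mathrm{STOP}(U)$ is $\#\mathrm P$-hard under polynomial-time Turing reductions.
\item[c)] If $U$ has the Jensen property, then $\mathrm{STOP}(U)$ is in $\mathrm{NP}^{\mathrm{PP}}$.
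\item[d)] If $U$ does not have the Jensen property, then $\mathrm{STOP}(U)$ is $\mathrm{PSPACE}$-complete.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Upper bounds.} If $l$ is constant, then $U(s+z)=a(z)U(s)+b(z)$ with
$$a(z)=e^{-lz}=\frac{U(z+1)-U(z)}{U(1)-U(0)},\qquad b(z)=U(z)-a(z)U(0).$$
As in Example 3.3 of \cite{br}, wealth drops out of the Bellman equation:
$$V_n(x,0)=\max\big\{U(g(x)),\ a(c(x))\,\EE_xV_{n-1}(X_1,0)+b(c(x))\big\}.$$
Polynomially many digits suffice in this recursion, which proves a).

In general, replace $U$ by its computed approximation, rounded to a multiple of $2^{-m-2}$, with total error at most $2^{-m-1}$. This does not change the side of $\vartheta$ on which the value lies. All attainable wealth levels lie on a bounded grid whose points have polynomial length. A depth-first evaluation of the Bellman equation then needs polynomial space.

Under the Jensen property, Theorem \ref{th:sets} a) shows that a rule which is optimal for $U$ is described by one interval of grid points for each time and state. Guess these intervals. The approximate value of the resulting rule is a sum over all paths, whose terms are computable in polynomial time and have a common denominator of polynomial length. Comparing such a sum with $\vartheta$ is a problem in PP. This proves c).

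{\em Rational data in Lemma \ref{lem:sim}.} Since $U\in C^3$, difference quotients give any number of digits of $U'$ and $U''$ at a fixed rational point in polynomial time. We claim that $s_0$ and the $z_i$ can be taken rational, with weights $p_i$ which are computable in this sense.

If the Jensen property fails, Lemma \ref{lem:peak} c) provides a rational peak point $s_0$. Replace the outcomes and weights of $\varphi$ and of the $\psi_i$ in \eqref{eq:four} by nearby rationals. Then restore $\varphi(s_0)=\varphi'(s_0)=0$ by adding small nonnegative multiples of two of the $\psi_i$. The second derivative stays negative, and the two multiples solve a fixed nonsingular linear system with computable entries. This settles case (i).

If $l$ is not constant, the ratio $(U'(z)-U'(0))/(U(z)-U(0))$ takes different values at some rationals $z_1<0<z_2$. Then $s_0=0$ and $p_i=1/|U(z_i)-U(0)|$ give case (ii).

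In the proof of Lemma \ref{lem:sim} we may round the $p_i$ down to nonnegative rationals within $\eps^3$ and the $d_v$ to rationals within $\eps$. This only changes the constant in \eqref{eq:err}. So the model can be constructed in polynomial time, and
$$\big|V_n(x,0)-U(s_0)-\eta F_n(0)\big|\le\eta/8.$$
Suppose $F_n(0)$ and $j$ are integers. Choose $\vartheta$ within $\eta/8$ of $U(s_0)+\eta(j+\frac12)$, and $m=O(n+\log B)$ with $2^{-m}\le\eta/4$. Then the promise holds, and the answer tells us whether $F_n(0)>j$.

{\em Proof of b).} In case (ii) let $G_0(u)=(\sigma u)^+$ and $G_i(u):=G_{i-1}(u)+G_{i-1}(u+\sigma k_i)$. For an integer $t$, a last node $F_n(u)=G_r(u-\sigma t)$ gives
$$F_n(0)=\sum_{y\in\{0,1\}^r}\Big(\sum_{i=1}^r y_ik_i-t\Big)^+=:E(t).$$
Binary search over $j$ determines $E(t)$. The number of solutions of $\sum_{i=1}^r y_ik_i=k_0$ is $E(k_0-1)-2E(k_0)+E(k_0+1)$.

{\em Hardness in d).} Our circuits cannot negate, so we compute every truth value together with its complement, as is usual for monotone circuits \cite{gold}. Choose the smallest $\ell\ge0$ with $2^\ell\ge k_0+\dots+k_r$ and consider integer arguments only. In case (i) a source computes $T_r(u)=1_{[u=0]}$. Put $G_0:=T_r$ and $G_{i+1}(u):=G_i(u)+G_i(u-2^i)$, so that $G_\ell(u)=1_{[0\le u<2^\ell]}$. Then
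$$\bar T_r(u):=G_\ell(u-1)+G_\ell(u+2^\ell)$$
equals $1-T_r(u)$ for $|u|\le2^\ell$. For $i=r,\dots,1$, if $y_i$ is universally quantified, define
\begin{align*}
T_{i-1}(u)&:=\big(T_i(u)+T_i(u+k_i)-1\big)^+,\\
\bar T_{i-1}(u)&:=\bar T_i(u)+\big(T_i(u)+\bar T_i(u+k_i)-1\big)^+.
\end{align*}
If $y_i$ is existentially quantified, use the same formulas with $T$ and $\bar T$ interchanged. Each variable needs three nodes. Let $u=-k_0+\sum_{j=1}^iy_jk_j$. By backward induction, $T_i(u)$ is the truth value of the part of \eqref{eq:qss} which remains after $y_1,\dots,y_i$ are fixed, and $\bar T_i(u)=1-T_i(u)$. With a last node $F_n(u)=T_0(u-k_0)$, the formula \eqref{eq:qss} is true if and only if $F_n(0)>0$. This is a single instance of $\mathrm{STOP}(U)$.
\end{proof}

\begin{remark}
Unless $\mathrm{PSPACE}=\mathrm{NP}^{\mathrm{PP}}$, the problem $\mathrm{STOP}(U)$ is therefore PSPACE-hard exactly when the Jensen property fails. We have not closed the gap between b) and c).
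\end{remark}

\section{Conclusion}
The monotonicity results for wealth in \cite{br} have exactly one extension with a bounded number of switches. Under the Jensen property, half-lines become intervals and decreasing infinite-horizon reservation levels become quasi-convex ones. For every other utility function in our class, two stages suffice to produce any local stopping pattern, and the reservation levels of a Bayesian seller can be ordered in any way over finitely many periods. The differences in value in these constructions are small. They rule out exact structural results, but they leave room for simple rules which are nearly optimal.

\end{document}
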